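# Shadow Tomography from a Single Finite-Range Quench in Arbitrarily Small Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian-driven shadow tomography replaces the random circuit of a classical shadow protocol by one evolution under a random time-independent Hamiltonian. We show that strictly local Hamiltonians can do this at the sample complexity of global random unitaries, without gates or ancillas. For each $k$ there is a constant $C$ such that, for every range $r\ge C$ and time $Cr\le t\le N/4$, an ensemble of range-$r$ Hamiltonians of bounded strength on a chain of $N$ qubits evolves every bit string into a state $k$-design with relative error $N(r/t)^{r/C}$, whenever this number is at most one. Consequently, for every fixed $a\in(0,1)$ and large $N$, constant range and time $N^a$ suffice to predict $K$ observables with $\operatorname{Tr}O^2\le B$ to accuracy $\delta$ from $O(B\delta^{-2}\log K)$ copies, provided that $B/\delta^2$ is bounded by a fixed polynomial in $N$. The Hamiltonians are engineered: they are XX chains in random local frames, with an error-correcting code that hides their energy from the measurement. The range is a large constant, the estimator has a small controlled bias, and we do not claim efficient classical post-processing.

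---

*Introduction.*— Reconstructing a general state of $N$ qubits takes exponentially many copies [1]. Shadow tomography avoids this cost by predicting selected properties of the state [2,3]. In the classical shadow protocol [3], each copy is rotated by a random unitary and measured in the computational basis. With global random unitaries, $O(B\delta^{-2}\log K)$ copies predict $K$ observables satisfying $\operatorname{Tr}O^2\le B$ to accuracy $\delta$. This rate is optimal in the worst case for nonadaptive single-copy measurements [3]. For fidelities, it does not depend on $N$.

Hu and You [4] proposed to generate the unitary as $e^{-iHt}$. They solved the case where $H$ is drawn from the Gaussian unitary ensemble, and they left local Hamiltonians as an open problem. Locality has since been understood for circuits [5], where logarithmic depth attains the global rate [6,7]. Analog protocols have used ancillas [8,9], a fixed nonresonant Hamiltonian with a long random evolution time [10], or several quenches [11].

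A single local quench faces an obstacle that circuits do not, because it conserves a sum of local terms. Cui *et al.* [12] proved that constant-range evolution never forms an accurate unitary 2-design. They obtained unitary designs with logarithmic range, and asked whether *state* designs can emerge at constant range. Hou, Hou and Yang [13] bounded the state-design error from below in terms of the energies of the initial states. For a mixed-field Ising chain, they gave evidence that a product basis with the right energy mean and variance produces designs, at times exponential in $N$. Related numerics appear in Ref. [14].

In this work we construct ensembles of constant-range Hamiltonians that produce relative-error state designs from every bit string. At fixed design order and inverse-polynomial error, the time is $N^{O(1/r)}$, where the range $r$ is any sufficiently large constant. The exponent can therefore be made as small as desired, and the quench ends long before a signal can cross the chain. The resulting shadows attain the global rate whenever $B/\delta^2$ is polynomially bounded, with a range that depends on the polynomial. This gives an affirmative answer, for engineered ensembles, to the locality problem of Ref. [4] and the state-design question of Ref. [12].

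Several ingredients have precedents. Conjugating a simple Hamiltonian by local random unitaries is the starting point of Ref. [12]. Random permutations with random phases are used in Ref. [15]. Randomizing an entangled seed locally, and gluing the pieces by Bell pairs, is studied in Refs. [16–18]. The passage from relative designs to shadows follows Ref. [6]. What we add is a code that matches many energy moments at once, and a proof that free-fermion spreading turns its distance into the exponent of convergence.

*Brief Review of Shadow Tomography.*— Let $D=2^N$. In each run we draw $H$, evolve one copy of $\rho$ for time $t$, and measure in the computational basis. The outcome $b$ has probability $\langle\psi_b|\rho|\psi_b\rangle$, where $|\psi_b\rangle=e^{iHt}|b\rangle$. We use the reconstruction formula of the global protocol,

$$\hat\rho=(D+1)\psi_b-\mathbb 1,\qquad \hat o=\operatorname{Tr}(O\hat\rho). \tag{1}$$

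Here and below $\psi$ denotes $|\psi\rangle\langle\psi|$. A random state $\psi$ is a *state $k$-design with relative error $\eta$* if

$$(1-\eta)\,\mathbb E_{\rm Haar}\phi^{\otimes k}\le\mathbb E\,\psi^{\otimes k}\le(1+\eta)\,\mathbb E_{\rm Haar}\phi^{\otimes k}. \tag{2}$$

A Hamiltonian on the chain has *range $r$* if $H=\sum_{j=1}^Nh_j$, where $\|h_j\|\le1$ and $h_j$ acts within distance $r$ of qubit $j$. This normalization fixes the unit of time.

*Finite-Range Hamiltonian Ensemble.*— Fix $k\ge2$ and set

$$m=\lfloor r/8\rfloor,\quad w=\lfloor t/m\rfloor,\quad s=\lfloor\gamma m\rfloor,\quad \ell=m-2s .$$

The constant $\gamma\le1/20$ depends only on $k$ and is chosen in Appendix C. We assume that $m$ and $w$ are large in terms of $k$, and that $t\le N/4$.

A *cell* consists of $m$ wire qubits and $\ell$ idle qubits. All of them are qubits of the unknown state. Divide the $N$ qubits into cells, leaving fewer than $2m$ spare qubits. Group the cells into *blocks* of $2w$, with the last block taking the remainder. Every block then has between $2w$ and $4w$ cells.

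Pair the last $w$ cells of each block, in order, with the first $w$ cells of the next block. Attach the spare qubits, at most $s$ per cell, to the first $w$ cells of the first block. A *station* is a pair of cells, or an unpaired cell with its spare qubits. Lay the stations along the chain so that consecutive cells of a block lie in adjacent stations.

The wire qubits of a block with $n$ cells carry an XX chain with boundary fields,

$$H_{\rm wire}=\frac{mn}{8t}\Big[\sum_{j=1}^{mn-1}(X_jY_{j+1}+Y_jX_{j+1})+Z_1-Z_{mn}\Big]. \tag{3}$$

The idle qubits of cell $x$ carry a Hamiltonian $H_x$ with $\|H_x\|\le\pi/t$, chosen so that $u_x=e^{iH_xt}$ is Haar random.

Next we define the code. Under the Jordan–Wigner transformation, an $m$-qubit Pauli operator $P$ is a product of $\deg P$ of the $2m$ Majorana operators. Put $\nu(P)=\min(\deg P,\,2m-\deg P)$. We fix an $m$-qubit Clifford unitary $\mathsf C$ whose inputs are $s$ *syndrome* qubits, $s$ *link* qubits and $\ell$ *data* qubits. Call $P$ *admissible* if $\mathsf C^\dagger P\mathsf C$ acts as $\mathbb 1$ or $Z$ on each syndrome qubit. Lemma 1 provides $\mathsf C$ and a constant $\kappa=\kappa(\gamma)\in(0,1)$ with two properties:

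- **(C1)** Every admissible $P\ne\mathbb 1$ has $\nu(P)\ge\kappa m$.
- **(C2)** Every $P\ne\mathbb 1$ for which $\mathsf C^\dagger P\mathsf C$ is trivial on the data qubits has $\nu(P)\ge m/2$.

Let $\mathsf B$ be a fixed unitary, a product over stations, that maps bit strings to the following basis. Each data qubit forms a Bell pair with an idle qubit of its cell. Link qubits form Bell pairs with the link qubits of the paired cell, or with attached spare qubits. Syndrome qubits and unmatched link qubits are in computational basis states.

For each cell, draw a Haar unitary $v_x$ on the data qubits. Also draw a uniformly random permutation matrix $\Pi_x$, with independent uniform phases, on the $2\ell$ bits that label its data–idle Bell states. All the $u_x,v_x,\Pi_x$ are independent. The ensemble is

$$H=V^\dagger\Big(\sum_{\rm blocks}H_{\rm wire}+\sum_xH_x\Big)V,\qquad V=\Big(\bigotimes_x\mathsf C_xv_x\Big)\,\mathsf B\,\Big(\bigotimes_x\Pi_x\Big). \tag{4}$$

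The unitary $V$ only defines the couplings and is never applied in the experiment. It is a product over stations, so each term of $H$ acts on at most two adjacent stations, hence on at most $8m$ consecutive qubits. Each cell contributes fewer terms than it has qubits, all of norm at most one. Thus $H$ has range $r$.

The code hides the energy. By (C1), a nontrivial product of fewer than $\kappa m$ wire Majoranas flips a syndrome bit. The idle qubits of $V|b\rangle$ are maximally mixed. Therefore

$$\langle b|H^j|b\rangle=\operatorname{Tr}(H^j)/D\qquad\text{for all }b\text{ and all }j<\kappa m/2 .$$

*Tomography Efficiency Analysis.*— Our main result is the following.

**Theorem 1.** *For every $k\ge2$ there is a constant $C$ with the following property. Let $r\ge C$ and $Cr\le t\le N/4$, and suppose that*

$$\eta=N\,(r/t)^{r/C}\le1 .$$

*Draw $H$ from the range-$r$ ensemble (4). Then, for every bit string $b$, the state $e^{iHt}|b\rangle$ is a state $k$-design with relative error $\eta$.*

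The mechanism is simple to describe. Any wire operator that carries information about $V|b\rangle$ contains at least $\kappa m$ Majoranas. The evolution spreads them over a distance of order $t$. In the qubit language, they are joined in pairs by Jordan–Wigner strings. The local randomness erases an operator at a rate exponential in its length, so only operators with short strings survive. For this the Majoranas must arrive in nearby pairs, which costs a factor $(r/t)^{\Omega(m)}$.

There is one complication. The frame $V$ appears on both sides of Eq. (4), so the final rotation is correlated with the initial state. The idle qubits remove this correlation, because any rotation of half of a Bell pair can be absorbed into $u_x$. Appendices A–D give the proof.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r\ge C$ and $B\ge\delta^2>0$, and suppose that*

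$$Cr\,(NB/\delta^2)^{C/r}\le t\le N/4 .$$

*In each run, draw a fresh $H$ from the ensemble (4) with $k=3$. For any state $\rho$ and any $K$ observables with $\operatorname{Tr}O_i^2\le B$, the outcomes of*

$$M=O\big(B\,\delta^{-2}\log(2K/\epsilon)\big)$$

*runs determine all the $\operatorname{Tr}(O_i\rho)$ to accuracy $\delta$, except with probability $\epsilon$. The constant in $M$ is absolute, and the observables may be chosen after the experiment, independently of its outcomes.*

The proof is in Appendix E. Suppose that $B/\delta^2\le N^p$, and fix $a\in(0,1)$. Then the constant range $r=\lceil2C(p+1)/a\rceil$ and the time $t=N^a$ satisfy the hypothesis for all large $N$. In particular, the fidelity with any pure target can be estimated to inverse-polynomial accuracy $\delta$ from $O(\delta^{-2})$ copies.

*Summary and Discussions.*— We have shown that engineered constant-range Hamiltonians can attain the global shadow rate in a single quench of duration $N^a$, for any fixed $a>0$ and polynomially bounded $B/\delta^2$. Chaos is not needed. The dynamics consists of free fermions and decoupled registers, viewed in a suitable local frame.

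The result has limits. The constants are large and have not been optimized, and the terms of $H$ are many-body within their range. The estimator (1) is slightly biased. Observables with exponentially large $\operatorname{Tr}O^2$, such as single Pauli strings, are not covered at constant range. We have not shown that the estimator can be evaluated in polynomial time.

Two questions stand out. One is whether two-body nearest-neighbor couplings can achieve a comparable guarantee. The other is whether a fixed range permits polylogarithmic time. We prove no matching lower bound on $t$.

## Appendix A: The code and the free-fermion wire

In the appendices, $C$ and $c$ are positive constants that depend only on $k$ and may change from line to line. Pauli operators are taken up to phase.

**Lemma 1.** *For $0<\gamma\le1/20$ there is $\kappa\in(0,1)$ such that, for all large $m$, some Clifford unitary satisfies (C1) and (C2).*

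*Proof.* This is the Gilbert–Varshamov argument [19]. A uniformly random Clifford unitary maps each nonidentity Pauli operator to a uniformly random one. Let $h$ be the binary entropy. For $x\le1/2$, at most $2\cdot2^{2mh(x)}$ Pauli operators have $\nu\le2mx$.

Property (C1) concerns at most $4^m2^{-s}$ operators, and (C2) concerns at most $2^{4s}$. The expected number of violations is therefore at most

$$4\cdot2^{-s+2mh(\kappa/2)}+4\cdot2^{4s-2m+2mh(1/4)} .$$

This tends to zero if $2h(\kappa/2)<\gamma$, since $h(1/4)<0.82$. ∎

Now consider one block with $n$ cells. Put $L=2mn$ and $W=e^{iH_{\rm wire}t}$. The Majoranas of the wire are

$$\chi_{2j-1}=Z_1\cdots Z_{j-1}X_j,\qquad \chi_{2j}=Z_1\cdots Z_{j-1}Y_j .$$

A wire Pauli operator $P=\bigotimes_xP_x$ equals $\prod_{y\in E}\chi_y$ for a unique $E\subseteq[L]$. Define $\tau(P)=\min(|E|,L-|E|)$, and let $|P|$ be the number of cells with $P_x\ne\mathbb 1$. Inside cell $x$, the set $E$ is either the Majorana set of $P_x$ or its complement. Hence

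$$\sum_x\nu(P_x)\le\tau(P). \tag{A1}$$

Arrange the Majoranas in the cyclic order $1,3,\dots,L-1,L,L-2,\dots,2$, and let $y^+$ be the successor of $y$. Then

$$tH_{\rm wire}=\frac{iL}{16}\sum_y\chi_y\chi_{y^+}.$$

It follows that $W^\dagger\chi_yW=\sum_{y'}G_{yy'}\chi_{y'}$ with $G$ real orthogonal. In the cyclic order $G$ is circulant, with eigenvalues $e^{\pm i(L/4)\sin\omega}$ for $\omega\in\frac{2\pi}L\mathbb Z$.

Define the transition amplitude

$$g(P,P')=2^{-mn}\,|\operatorname{Tr}(PWP'W^\dagger)| .$$

If $P,P'$ have Majorana sets $E,E'$, then $g=|\det G_{EE'}|$ when $|E|=|E'|$, and $g=0$ otherwise. By Jacobi's identity for orthogonal matrices, complementing both sets leaves $g$ unchanged.

**Lemma 2.** *Let $L$ be large and $p_{yy'}=G_{yy'}^2$.*

*(a) For every $E\subseteq[L]$, we have $\sum_{y\notin E,\,y'\in E}p_{yy'}\ge|E|(L-|E|)/(5L)$.*

*(b) For all $P,P'$, we have $g(P,P')^2\le0.9^{\tau(P')}$.*

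*(c) If $|E'|=\tau$ and $\varrho(y)=\sum_{y'\in E'}p_{yy'}$, then $\|\varrho\|_2^2\le4\tau\sqrt{\tau/L}$.*

*Proof.* The matrix $p$ is circulant and doubly stochastic. Its eigenvalue at momentum $\xi=2\pi j/L$ is

$$\hat p_j=\frac1L\sum_\omega e^{\pm iz\cos(\omega+\xi/2)},\qquad z=\frac L2\sin\frac\xi2 .$$

The Jacobi–Anger expansion gives $|\hat p_j|\le|J_0(z)|+2\sum_{i\ge1}|J_{iL}(z)|$. For $1\le|j|\le L/2$ we have $|j|\le|z|\le L/2$. We use the standard bounds $|J_0(z)|\le\sqrt{2/(\pi|z|)}$ [20] and $|J_{iL}(z)|\le(|z|/2)^{iL}/(iL)!\le(e/4)^{iL}$. Since $\sqrt{2/\pi}<0.8$, for large $L$ they give

$$|\hat p_j|\le0.8\,|j|^{-1/2}\qquad(1\le|j|\le L/2). \tag{A2}$$

Part (a) is the Poincaré inequality for a spectral gap of $1/5$.

For (b), complement the sets if necessary so that $|E|=|E'|=\tau\le L/2$. Hadamard's inequality gives

$$\det(G_{EE'})^2\le\prod_{y\in E}\varrho(y). \tag{A3}$$

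By (A2), $\sum_{y\in E}\varrho(y)\le\tau^2/L+0.8\tau(1-\tau/L)\le0.9\tau$. Now apply the inequality of arithmetic and geometric means.

For (c), split the Fourier sum at $j_0=\sqrt{L/\tau}$. The momenta $|j|\le j_0$ contribute at most $3j_0\tau^2/L$. By (A2) and Parseval's identity, the others contribute at most $\tau/j_0$. ∎

The next lemma says that the Jordan–Wigner strings are rarely short. Set

$$\lambda=2^{-m/(4k)} .$$

**Lemma 3.** *If $\tau=\tau(P')\ge2$, then $\sum_P\lambda^{|P|}g(P,P')^2\le(C\tau/L)^{\tau/4}$. The constant does not depend on $m$ or $\gamma$.*

*Proof.* Complement all Majorana sets if necessary, so that they have size $\tau$. Write $E=\{y_1<\dots<y_\tau\}$, and put $y_0=0$ and $y_{\tau+1}=L+1$.

On a qubit whose two Majoranas lie strictly between $y_i$ and $y_{i+1}$, the operator $P$ acts as $\mathbb 1$ or $Z$, according to the parity of $i$. Which parity gives $Z$ depends only on $P'$. Call those gaps *active*. An active gap contains at least $(y_{i+1}-y_i-3)/2$ such qubits. With $\zeta=2^{-1/(8k)}$, this gives

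$$\lambda^{|P|}\le\prod_{\rm active}\zeta^{\,y_{i+1}-y_i-3}.$$

Each of $y_1,\dots,y_\tau$ is an end of exactly one active gap. Let $j$ be the number of active gaps with both ends in $E$. The remaining $\tau-2j\le2$ active gaps touch the boundary.

Insert (A3) and sum over the ends of each gap independently. An interior gap contributes

$$\sum_{y<y'}\varrho(y)\varrho(y')\zeta^{y'-y}\le\frac{\|\varrho\|_2^2}{1-\zeta}.$$

A boundary gap contributes at most $\|\varrho\|_2/\sqrt{1-\zeta}$, by Cauchy–Schwarz. The ordering of the interior gaps gives a factor $1/j!$. The sum is therefore at most

$$C^\tau\|\varrho\|_2^\tau/j!\le\big(C\|\varrho\|_2^2/\tau\big)^{\tau/2},$$

because $j\ge\tau/2-1$. Lemma 2(c) completes the proof. ∎

**Lemma 4.** *Let $\Lambda$ be a set of cells with $\min(|\Lambda|,n-|\Lambda|)\ge\alpha'n$. In the normalized Choi state of $W$, group each cell with its reference. Then every Schmidt coefficient across $\Lambda$ is at most $2^{n/2}e^{-\alpha'mn/80}$.*

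*Proof.* The fourth power of a Schmidt coefficient is at most the purity, which equals

$$4^{-m|\Lambda|}\sum_{P,P'\text{ supported in }\Lambda}g(P,P')^2 .$$

Let $\hat\Lambda$ be the set of Majoranas in $\Lambda$. Outside $\hat\Lambda$, the Majorana sets of $P$ and $P'$ are unions $\Sigma$ and $\Sigma'$ of whole cells. There are at most $4^n$ pairs $(\Sigma,\Sigma')$.

Fix one pair. Choose $E'$ as the union of $\Sigma'$ and a uniformly random subset of $\hat\Lambda$. Then choose $E$ with probability $\det(G_{EE'})^2$. The contribution of the pair is at most $\Pr[E\setminus\hat\Lambda=\Sigma]$.

Given $E'$, the set $E$ is a determinantal process with kernel $G\,\mathrm{diag}(1_{E'})G^T$. Its complement is determinantal with the complementary kernel. By Cauchy–Binet, the principal minors of these kernels are affine in each entry of $1_{E'}$. Put $\mathsf K=G\,\mathrm{diag}(\mathbb E1_{E'})G^T$. For every set $A$, averaging and Hadamard's inequality give

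$$\Pr[A\subseteq E]\le\prod_{y\in A}\mathsf K_{yy},\qquad \Pr[A\cap E=\emptyset]\le\prod_{y\in A}(1-\mathsf K_{yy}).$$

Both $\mathsf K_{yy}$ and $1-\mathsf K_{yy}$ are at most $1-\frac12\sum_{y'\in\hat\Lambda}p_{yy'}$. Apply the first bound to $\Sigma$ and the second to $[L]\setminus(\hat\Lambda\cup\Sigma)$, and take the geometric mean. By Lemma 2(a),

$$\Pr[E\setminus\hat\Lambda=\Sigma]\le\exp\Big(-\frac14\sum_{y\notin\hat\Lambda,\,y'\in\hat\Lambda}p_{yy'}\Big)\le e^{-\alpha'mn/20}.$$

The purity is thus at most $4^ne^{-\alpha'mn/20}$. ∎

## Appendix B: The random unitary on one cell

Let $T_x$ be the data and idle qubits of cell $x$. Its dimension is $d=q^2$, where $q=2^\ell$. Let $\mathsf B_x$ be the factor of $\mathsf B$ on $T_x$, and define

$$F_x=\Pi_x^\dagger\mathsf B_x^\dagger(v_x^\dagger\otimes u_x),\qquad \mathcal T(X)=\mathbb E\,F_x^{\otimes k}XF_x^{\dagger\otimes k}.$$

We identify $\sigma\in\mathfrak S_k$ with the operator that permutes $k$ copies. Put

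$$\mathcal D_\sigma(X)=d^{-k}\operatorname{Tr}(\sigma^{-1}X)\,\sigma,\qquad \mathcal D_*=\mathcal T-\sum_\sigma\mathcal D_\sigma .$$

The Choi operator of a map $\mathcal A$ is $\mathrm{Ch}(\mathcal A)=\sum_{ij}\mathcal A(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. It is multiplicative under tensor products, and $\mathrm{Ch}(\mathcal D_\sigma)=d^{-k}\sigma\otimes\sigma$. We will use

$$\|(\mathrm{id}\otimes\mathcal A)(X)\|\le\|\mathrm{Ch}(\mathcal A)\|\,\|X\|_1 . \tag{B1}$$

It suffices to check this for $X=|\phi\rangle\langle\phi'|$ with unit vectors. Each matrix element of the left side between unit vectors is then a matrix element of $\mathrm{Ch}(\mathcal A)$ between vectors of norm at most one.

**Lemma 5.** *For $m$ large in terms of $k$, we have $\|\mathrm{Ch}(\mathcal D_*)\|\le2^{-m/2}d^{-k}$. For Pauli operators $Q_1,\dots,Q_k$ on $T_x$, not all the identity,*

$$\|\mathcal T(Q_1\otimes\cdots\otimes Q_k)\|\le2^{-m/2}.$$

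*This operator vanishes if exactly one $Q_i$ is not the identity.*

*Proof.* We use the leading order of the Weingarten formula [21]. The $k$-fold Haar twirl on $\mathbb C^q$ has Choi operator

$$q^{-k}\Big(\sum_\sigma\sigma\otimes\sigma+O_k(1/q)\Big), \tag{B2}$$

with the error in operator norm.

Let $|\Omega\rangle$ be the standard maximally entangled state. The vectorization of $F_x$ has the distribution of $\sum_ce^{i\varphi_c}|c\rangle|f_c\rangle$. Here the phases are independent and uniform, $|f_c\rangle=(vP_c\otimes u)|\Omega\rangle$ with $u,v$ Haar random, and $c\mapsto P_c$ is a uniformly random enumeration of the $d$ Pauli operators on the data qubits.

Average over the phases. The $(\mathbf c,\mathbf c')$ block of $\mathrm{Ch}(\mathcal T)$ then vanishes unless $|\mathbf c\rangle=\pi|\mathbf c'\rangle$ for a permutation $\pi$. In that case it equals $\mathbb E[f_{c_1}\otimes\cdots\otimes f_{c_k}]\,\pi$. We claim that

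$$\mathbb E[f_{c_1}\otimes\cdots\otimes f_{c_k}]=d^{-k}\Big(\sum_{\sigma:\,\sigma\mathbf c=\mathbf c}\sigma+O_k(1/q)\Big). \tag{B3}$$

First suppose that the $P_c$ are independent for distinct $c$. By (B2), averaging over $u$ gives $d^{-k}(\sum_\sigma\sigma_{\rm data}\otimes\sigma_{\rm idle}+O_k(1/q))$. If $\sigma$ fixes $\mathbf c$, its term is unchanged by the remaining averages.

Otherwise put $\mathbf P=\bigotimes_iP_{c_i}$ and $X_\sigma=\mathbb E\,\mathbf P\sigma\mathbf P^\dagger$. This average is an orthogonal projection on operators, so

$$\|X_\sigma\|_2^2=\mathbb E\operatorname{Tr}(\sigma^{-1}\mathbf P\sigma\mathbf P^\dagger)\le q^k/d .$$

The inequality holds because the trace vanishes unless two independent Pauli operators coincide. By (B1) and (B2), the twirl of $X_\sigma$ over $v$ has norm at most $Cq^{-k/2}\|X_\sigma\|_2\le C/q$. This proves (B3) for independent $P_c$.

Two given independent $P_c$ coincide with probability $1/d$. Conditioned on this event, the average has the form just treated, so its norm is at most $Cd^{-k}$. All the averaged operators are positive. A union bound therefore shows that conditioning on no coincidence changes the average by $O_k(d^{-k-1})$. This proves (B3).

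The main term of (B3), multiplied by $\pi$, is the corresponding block of $\sum_\sigma\mathrm{Ch}(\mathcal D_\sigma)$. Each row and column has at most $k!$ nonzero blocks. Hence $\|\mathrm{Ch}(\mathcal D_*)\|\le Cd^{-k}/q$.

For a nonidentity Pauli tuple, $\mathcal D_{\rm id}$ gives zero, and each other $\mathcal D_\sigma$ gives an operator of norm at most $1/d$. By (B1), $\mathcal D_*$ gives an operator of norm at most $C/q$. Both stated bounds follow from $\ell\ge0.9m$. The last assertion holds because $v_x^\dagger\otimes u_x$ is a unitary 1-design. ∎

## Appendix C: Moments of one block

Give every link qubit of a block a virtual reference qubit. For an arbitrary syndrome string $z$, define

$$|\Psi\rangle=\mathsf C^{\dagger\otimes n}\,W\,\mathsf C^{\otimes n}\big(|z\rangle_{\rm syn}|\Omega\rangle_{\rm link,virtual}|\Omega\rangle_{\rm data,idle}\big). \tag{C0}$$

Let $R$ denote all the syndrome, link and virtual qubits. Its dimension is $D_R=2^{3sn}$, and the total dimension is $D_{\rm bl}=D_Rd^n$. The maps of Appendix B act on the registers $T_x$ and leave $R$ untouched.

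**Proposition 6.** *There is a choice of $\gamma=\gamma(k)$ such that, for $m,n\ge C$ and every $z$,*

$$\Big\|D_{\rm bl}^k\,\mathcal T^{\otimes n}(\Psi^{\otimes k})-\sum_\sigma\sigma\Big\|\le n^{-cm}.$$

*Proof.* We use the following form of Cauchy–Schwarz twice:

> If every summation index occurs in at least two factors, then a sum of products is bounded in modulus by the product of the $\ell^2$ norms of the factors.

To prove it, sum one index at a time. Apply Hölder's inequality and $\|\cdot\|_j\le\|\cdot\|_2$ for $j\ge2$.

Step 2 produces a constant $C_1\ge1$ that depends only on $k$, and not on the following parameters. In terms of it, set

$$\tau_0=\frac1{e^2C_1},\quad \alpha=\frac{\tau_0}{100},\quad \alpha'=\frac{\alpha}{2\,k!},\quad \beta=\frac{\alpha'}{1000k},\quad \gamma=\frac\beta{10k}.$$

Then take $\kappa$ from Lemma 1, and finally take $m$ large.

Expand $\mathcal T^{\otimes n}$ as a sum of $\bigotimes_x\mathcal D_{\sigma_x}$ over patterns with $\sigma_x\in\mathfrak S_k\cup\{*\}$. A pattern is *near* $\sigma\in\mathfrak S_k$ if $\sigma_x=\sigma$ in all but at most $\alpha n$ cells. It can be near at most one permutation. The other patterns are *far*.

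**Step 1: reducing the near patterns to a Pauli sum.** We have $\mathcal T(\sigma X)=\sigma\mathcal T(X)$, $\mathcal D_\sigma(\sigma X)=\sigma\mathcal D_{\rm id}(X)$ and $\Psi^{\otimes k}=\sigma\Psi^{\otimes k}$. So the patterns near $\sigma$ contribute $\sigma$ times the contribution of those near the identity. The latter patterns sum to

$$\sum_{|S|\le\alpha n}(\mathcal T-\mathcal D_{\rm id})^{\otimes S}\otimes\mathcal D_{\rm id}^{\otimes S^c}.$$

Expand $\Psi=D_{\rm bl}^{-1}\sum_Q\langle Q\rangle Q$ in Pauli operators. Let $S(Q)$ be the set of cells where $Q$ is nontrivial on $T_x$. The map $\mathcal T-\mathcal D_{\rm id}$ annihilates the identity, and $\mathcal D_{\rm id}$ annihilates all other Pauli tuples. After multiplication by $D_{\rm bl}^k$, the contribution is therefore

$$\sum_{|\cup_iS(Q_i)|\le\alpha n}\ \prod_i\langle Q_i\rangle\ \mathcal T^{\otimes n}(Q_1\otimes\cdots\otimes Q_k). \tag{C1}$$

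The tuple of identities gives $\mathbb 1$. By Lemma 5, a tuple gives zero if some cell belongs to exactly one $S(Q_i)$. Otherwise its image has norm at most

$$2^{-m|\cup_iS(Q_i)|/2}\le\prod_i\lambda^{2|S(Q_i)|}.$$

For sets $A$ of at most $\alpha n$ cells, including the empty set, define

$$f(A)=\lambda^{2|A|}\sum_{Q\ne\mathbb 1,\ S(Q)=A}|\langle Q\rangle|,\qquad \|f\|_*^2=\sum_A2^{k|A|}f(A)^2 .$$

Set $f(A)=0$ for larger sets.

Suppose that exactly $j$ of the $Q_i$ are nontrivial, with sets $A_1,\dots,A_j$. For each $I\subseteq[j]$ with $|I|\ge2$, let $A_I$ be the set of cells that lie in precisely the $A_i$ with $i\in I$. Use the $A_I$ as summation indices. The $i$th factor is $f(\cup_{I\ni i}A_I)$, restricted to disjoint arguments, and its $\ell^2$ norm is at most $\|f\|_*$. Every index occurs in at least two factors. Hence the sum (C1) differs from $\mathbb 1$ in norm by at most

$$\sum_{j=1}^k\binom kj\|f\|_*^j=(1+\|f\|_*)^k-1. \tag{C2}$$

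**Step 2: bounding $\|f\|_*$.** For a wire Pauli operator $P$, let $S(P)$ be the set of cells where $\mathsf C^\dagger P_x\mathsf C$ is nontrivial on the data qubits. Call $P$ admissible if every $P_x$ is.

Write $Q=(\mathsf C^{\dagger\otimes n}P\,\mathsf C^{\otimes n})\otimes Q_{\rm ref}$, where $Q_{\rm ref}$ acts on the virtual and idle qubits. Expanding $|z\rangle\langle z|$ in $Z$-strings gives

$$|\langle Q\rangle|\le\sum_{P'}g(P,P').$$

The sum is over admissible $P'$ whose link and data part, after decoding, is $Q_{\rm ref}$. In this sum $S(Q)=S(P)\cup S(P')$. The term $P'=\mathbb 1$ is nonzero only for $Q=\mathbb 1$. Therefore $\|f\|_*\le\sum_{P'\ne\mathbb 1}\|f_{P'}\|_*$, summed over admissible $P'$, where

$$f_{P'}(A)=\lambda^{2|A|}\sum_{P:\ S(P)\cup S(P')=A}g(P,P')\qquad(|A|\le\alpha n).$$

We keep only terms with $g\ne0$, so $\tau(P)=\tau(P')=:\tau$. Equation (A1) and the two code properties have the following consequences.

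- We have $\tau\ge\kappa m$ and $|P'|\le\tau/(\kappa m)$.
- At most $2\tau/m$ cells of the support of $P$ lie outside $S(P)$.
- Each such cell has $\lambda\,2^{\nu(P_x)}\ge1$, so $\lambda^{|S(P)|}\le2^\tau\lambda^{|P|}$. The same holds for $P'$.

For $32\le\Delta\le2m$, the number of sets of at most $\tau/\Delta$ cells is at most

$$(L/\tau)^{\tau/\Delta}(1+\tau/L)^n\le(eL/\tau)^{\tau/32}. \tag{C3}$$

We apply this with $\Delta=m/2$ and with $\Delta=\kappa m$.

Put $\theta=1/(50k)$ and $\Xi=2(1+\theta)^{2m}$. Then $\sum_{P_x}\theta^{\nu(P_x)}\le\Xi$, and $2^k\Xi\le\lambda^{-1/2}$ for large $m$. Define the weight

$$\mu(P)=\prod_{x:\,P_x\ne\mathbb 1}\frac{\theta^{\nu(P_x)}}\Xi\ \ge\ \theta^\tau\,\Xi^{-|P|}.$$

The operators with any given support have total weight at most one.

For fixed $A$ and $P'$, there are at most $2^{|P'|}$ choices of $S(P)$. The rest of the support of $P$ is counted by (C3). So the operators $P$ that occur in $f_{P'}(A)$ have total weight at most $2^{|P'|}(eL/\tau)^{\tau/32}$. Also,

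$$\lambda^{2|A|}\le4^\tau\lambda^{|P|+|P'|},\qquad |A|\le|P|+|P'| .$$

Cauchy–Schwarz with the weight $\mu$ now gives

$$\|f_{P'}\|_*^2\le\Big(\frac{16}\theta\Big)^\tau\Big(\frac{eL}\tau\Big)^{\tau/32}(2^{k+1}\lambda^2)^{|P'|}\sum_P(2^k\Xi\lambda^2)^{|P|}g(P,P')^2 .$$

Both $2^{k+1}\lambda^2$ and $2^k\Xi\lambda^2$ are at most $\lambda$. By Lemma 3,

$$\|f_{P'}\|_*\le C^\tau\lambda^{|P'|/2}(\tau/L)^{7\tau/64}.$$

Next, $\lambda^{|P'|/2}\le\Xi^{-|P'|}\le\theta^{-\tau}\mu(P')$. Sum over admissible $P'$ with a given $\tau$, and use (C3) to count their supports. The result is

$$\sum_{P':\,\tau(P')=\tau}\|f_{P'}\|_*\le C^\tau(\tau/L)^{5\tau/64}\le(C_1\tau/L)^{\tau/16}. \tag{C4}$$

This defines $C_1$. No constant in this derivation depends on $\alpha$, $\gamma$ or $\kappa$.

For $\tau\le\tau_0L$, the right side of (C4) decreases by a factor of at least $e^{1/16}$ each time $\tau$ increases by one. The range $\kappa m\le\tau\le\tau_0L$ therefore contributes at most $17(C_1/n)^{\kappa m/16}$.

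For $\tau>\tau_0L$, Lemma 2(b) gives $g\le0.9^{\tau_0mn}$. At most $2^n2^{(2\alpha+4\gamma)mn}$ wire Pauli operators have $|S(P)|\le\alpha n$. Counting pairs $(P,P')$, this range contributes at most

$$2^{(k+2)n}\,2^{(4\alpha+8\gamma)mn}\,0.9^{\tau_0mn}\le2^{(k+2)n-0.03\tau_0mn}.$$

Altogether,

$$\|f\|_*\le17(C_1/n)^{\kappa m/16}+2^{-cmn}. \tag{C5}$$

**Step 3: the far patterns.** Let $S_*$ be the set of cells labelled $*$. We bound each far pattern after multiplication by $D_{\rm bl}^k$.

If $|S_*|>\beta n$, then (B1) and Lemma 5 give the bound

$$D_R^k\,2^{-m|S_*|/2}\le2^{-\beta mn/5}.$$

If $|S_*|\le\beta n$, they give the bound $D_R^k\|X\|_1$, where

$$X=\operatorname{Tr}_{\{T_x:\,x\notin S_*\}}\Big[\Big(\bigotimes_{x\notin S_*}\sigma_x^{-1}\Big)\Psi^{\otimes k}\Big].$$

The most frequent permutation occupies at least $\alpha'n$ cells. Since the pattern is far, a second permutation also occupies at least $\alpha'n$ cells. These two permutations connect some ket copy to different bra copies. Fix this ket and one of these bras, and let $\Lambda$ be the set of unstarred cells where they are connected. Then $\min(|\Lambda|,n-|\Lambda|)\ge\alpha'n$.

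Up to unitaries on single cells, $|\Psi\rangle$ is $2^{sn/2}$ times the Choi state of $W$ with the syndrome references projected on $|z\rangle$. By Lemma 4, its Schmidt coefficients across $\Lambda$ are at most

$$s_\Lambda=2^{(s+1)n/2}e^{-\alpha'mn/80}.$$

An entry of $X$ in the computational basis is a contraction of $2k$ tensors. Each is obtained from $|\Psi\rangle$ or $\langle\Psi|$ by fixing its indices on $R$ and on the starred cells. Each has $\ell^2$ norm at most one. As a matrix across $\Lambda$, each has operator norm at most $s_\Lambda$.

Contract the chosen ket and bra over $\Lambda$. The resulting tensor has $\ell^2$ norm at most $s_\Lambda$. Every remaining index joins two different tensors, so the entry has modulus at most $s_\Lambda$. Bounding the trace norm by the sum of the moduli of the entries gives

$$D_R^k\|X\|_1\le D_R^k\,(D_Rd^{\beta n})^{2k}s_\Lambda\le2^{n/2-\alpha'mn/100}.$$

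There are at most $(k!+1)^n$ patterns. For large $m$, all far patterns together contribute at most $2^{-cmn}$. Combining this with (C2) and (C5) proves the proposition. ∎

## Appendix D: Proof of Theorem 1

Fix $b$. The matrices $\Pi_x$ map $|b\rangle$ to a basis vector, up to a phase, with the same syndrome and link labels. After $\mathsf B$ and the $v_x$, the register $T_x$ is in a maximally entangled state. We can write this state as $(\mathbb 1\otimes u_x')|\Omega\rangle$, where $u_x'$ depends on $b$, $\Pi_x$ and $v_x$.

Neither $\mathsf C$ nor $W$ acts on the idle qubits, so $u_x'$ combines with $u_x$. The products $u_xu_x'$ are independent Haar unitaries, and they are independent of all the $v_x$ and $\Pi_x$. Let $n_{\rm bl}$ be the number of blocks. Up to a fixed unitary, which does not affect (2), the state $e^{iHt}|b\rangle$ therefore has the distribution of

$$|\psi\rangle=\Gamma\bigotimes_{j=1}^{n_{\rm bl}}\Big(\bigotimes_{x\in\text{block }j}F_x\Big)|\Psi_j\rangle .$$

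Here each $\Psi_j$ has the form (C0), and the $F_x$ are independent.

The fixed linear map $\Gamma$ acts on the virtual qubits and feeds in the link state determined by $b$. It has three kinds of factors.

- Between adjacent blocks, it contracts $sw$ pairs of virtual qubits with Bell states and multiplies by $2^{sw}$.
- It maps the virtual partner of a link matched to a spare qubit unitarily onto that spare qubit.
- It contracts each remaining virtual qubit with a basis state and multiplies by $\sqrt2$.

Every block has $n\ge w$ cells. Put $x=w^{-cm}$. The two operators compared in Proposition 6 are supported on the symmetric subspace, where $\sum_\sigma\sigma=k!$. So the $k$th moment of each block lies between $(1\pm x)D_{\rm bl}^{-k}\sum_\sigma\sigma$ in the operator order.

Tensor products of positive operators and conjugation by $\Gamma^{\otimes k}$ preserve this order. Hence $D^k\,\mathbb E\psi^{\otimes k}$ lies between $(1\pm x)^{n_{\rm bl}}$ times

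$$\sum_{\sigma_1,\dots,\sigma_{n_{\rm bl}}}\ \prod_{j<n_{\rm bl}}2^{-sw\,|\sigma_j^{-1}\sigma_{j+1}|}\ \bigotimes_j\sigma_j . \tag{D1}$$

Here $|\sigma|$ is $k$ minus the number of cycles of $\sigma$, and $\sigma_j$ acts on the physical qubits of block $j$. The spare qubits are counted in the first block.

The operator (D1) is supported on the global symmetric subspace. Its terms with all $\sigma_j$ equal give $\sum_\sigma\sigma$. The other terms have total norm at most

$$k!\,\big[(1+k!\,2^{-sw})^{n_{\rm bl}}-1\big].$$

The Haar moment is $\sum_\sigma\sigma/[D(D+1)\cdots(D+k-1)]$. After decreasing $c$ if necessary, we have $k!\,2^{-sw}\le x$ and $D(D+1)\cdots(D+k-1)\le(1+x)D^k$.

The relative error is therefore at most $(1+x)^{2n_{\rm bl}+1}-1$. Since $2n_{\rm bl}+1\le N/2$, this is at most $Nx$ whenever $Nx\le1$. Finally, $w\ge t/r$ and $m\ge r/16$, so $x\le(r/t)^{r/C}$ for large $C$. ∎

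## Appendix E: Proof of Theorem 2

Choose the constant of Theorem 2 to be at least $160$, and at least the constant of Theorem 1 for $k=3$. The hypothesis on $t$ then gives

$$\eta\le\frac{\delta^2}{160B}.$$

Let $\mathsf M_j=D^{-1}\sum_b\mathbb E\,\psi_b^{\otimes j}$. For $j=2,3$, Theorem 1 and a partial trace give

$$\|\mathsf M_j-\mathsf M_j^{\rm Haar}\|\le\frac{j!\,\eta}{D(D+1)\cdots(D+j-1)} .$$

For any observable $O$, the estimator (1) satisfies

$$\mathbb E\,\hat o=D(D+1)\operatorname{Tr}[\mathsf M_2(\rho\otimes O)]-\operatorname{Tr}O,$$

$$\mathbb E\,\hat o^2=D(D+1)^2\operatorname{Tr}[\mathsf M_3(\rho\otimes O\otimes O)]-2D(D+1)\operatorname{Tr}O\,\operatorname{Tr}[\mathsf M_2(\rho\otimes O)]+(\operatorname{Tr}O)^2 .$$

With Haar moments, the mean is $\operatorname{Tr}(O\rho)$ and the variance is at most $3\operatorname{Tr}O^2$ [3]. The Haar second moment is thus at most $4\operatorname{Tr}O^2$. It follows that

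$$|\mathbb E\,\hat o-\operatorname{Tr}(O\rho)|\le2\eta\|O\|_1,\qquad \mathbb E\,\hat o^2\le4\operatorname{Tr}O^2+10\eta\|O\|_1^2 . \tag{E1}$$

Given $O_i$, set its eigenvalues of modulus at most $\delta/4$ to zero, and call the result $O_i'$. This changes the expectation value by at most $\delta/4$, and it ensures $\|O_i'\|_1\le4B/\delta$. By (E1), the estimator for $O_i'$ has bias at most $\delta/20$ and variance at most $5B$.

By Chebyshev's inequality, an average over $\lceil80B/\delta^2\rceil$ runs is within $\delta/2$ of its mean with probability at least $3/4$. The median of $O(\log(2K/\epsilon))$ such averages is within $\delta/2$ of the mean except with probability $\epsilon/K$. The total error is then at most $\delta/4+\delta/20+\delta/2<\delta$. A union bound over the $K$ observables completes the proof. ∎
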